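# SHARP EXPONENTS FOR THE 2-SUM AND THE ENVELOPE WORK BOUND VIA EIGENVALUES AND SEPARATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Pothen bounded the 2-sum of a sparse symmetric matrix from below by its second Laplacian eigenvalue $\lambda_2$, and observed that finite element meshes nearly attain this bound. Their upper bounds, obtained from separators, are larger by a power of the order $n$. We prove a converse to the eigenvalue bound in terms of Schur complements of the Laplacian. The argument shows that every planar graph, and every graph excluding a fixed minor, has an ordering whose squared row-widths sum to $O(n^2)$. For overlap graphs with fixed parameters in $d\ge2$ dimensions the sum is $O(n^{3-2/d})$. Both bounds are optimal in the worst case. For bounded degree they hold for the 2-sum as well, and a randomized spectral algorithm attains them. We then consider bounded-degree graphs all of whose subgraphs have $n^\gamma$-separators, where $0<\gamma<1$. For these graphs the worst-case values of $n^3\lambda_2$ and of the minimum 2-sum are $n^2(n\log n)^{\gamma/(2-\gamma)}$, up to a power of $\log\log n$.

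**Key words.** 2-sum problem, envelope reduction, eigenvalues of graphs, Laplacian matrices, planar graphs, separators, sparse matrices.

**AMS subject classifications.** 65F50, 05C50, 05C78, 68R10.

## 1. Introduction.

We prove upper bounds that match the eigenvalue lower bound on which spectral envelope reduction rests. The algorithm of Barnard, Pothen, and Simon [1] orders a sparse symmetric matrix by sorting a second Laplacian eigenvector. George and Pothen [8] explained it as a heuristic for the 2-sum, which is at least $\lambda_2n(n^2-1)/12$ in every ordering. On their test meshes this bound was within a factor of two of the optimum.

Their asymptotic estimates do not account for that observation. For a bounded-degree graph with $n^\gamma$-separators they obtain $O(n^{2+\gamma})$ for the sum of the squared row-widths, called the envelope work bound, and hence for the 2-sum. On a planar mesh this is $O(n^{5/2})$, whereas the eigenvalue bound is never more than $O(n^2)$. Two questions arise. Which estimate is correct for meshes, and what do separators alone imply?

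For meshes the eigenvalue bound gives the correct exponent. We show that the minimum work bound is $O(n^2)$ for planar graphs and for graphs excluding a fixed minor, and $O(n^{3-2/d})$ for $d$-dimensional overlap graphs with fixed parameters. No restriction on the degrees is needed. Consequently, on bounded-degree overlap graphs with $\lambda_2=\Theta(n^{-2/d})$, which is the setting of [8, Section 7.2], the eigenvalue bound is within a constant factor of the minimum 2-sum.

For bounded degree these orderings can be computed from eigenvectors alone, without an embedding of the graph. We sort a random combination of truncated eigenvectors of Schur complements. Sorting the single vector of [1] would not suffice: on two complete binary trees joined at their roots, the double tree of [10], it numbers the vertices level by level and gives a 2-sum of order $n^3$.

For separators alone, neither estimate is correct. If the degree is bounded and every $m$-vertex subgraph has a separator of size $O(m^\gamma)$, where $0<\gamma<1$, we prove that
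$$
n\lambda_2=O\Big(\big(n\log n\,(\log\log n)^2\big)^{\gamma/(2-\gamma)}\Big),
$$
and that the minimum 2-sum is at most $n^2$ times the right-hand side. Examples attain both bounds apart from the factor involving $\log\log n$. Thus graphs with $n^{1/2}$-separators can require a 2-sum of order $n^{7/3}(\log n)^{1/3}$, and never require much more.

The eigenvalue bound on the 2-sum goes back to Juvan and Mohar [12]; the same objective arises in seriation [7]. Upper bounds on $\lambda_2$ were proved for planar and overlap graphs by Spielman and Teng [21], and for excluded minors by Biswal, Lee, and Rao [3]; see also [13, 14]. For bounded degree, our results show that a centered permutation vector can serve as the test vector in these bounds, at the cost of a constant factor. From separators and bounded degree alone, the best earlier estimate known to us is $n\lambda_2=O(n^\gamma)$; see [19].

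Several of our tools come from elsewhere. Orderings obtained by random projection were analyzed, with polylogarithmic losses, by Feige [6] and by Blum et al. [4]. Our second-moment estimate is related to that work and to local nondeterminism [2]. The link between eigenvalues and flows of small squared congestion is from [3]. We construct such flows by the forward and backward martingale method of Lyons and Zheng, as used in [18], in the spirit of the Varopoulos–Carne bound [5]. Grohe and Marx [9] sampled paths from a flow to certify large treewidth.

The paper is organized as follows. Section 2 defines the envelope parameters and a graph parameter $\kappa$ that resembles $n\lambda_2$. Section 3 constructs an ordering with work bound $O(\kappa n^2)$. We estimate $\kappa$ for meshes and excluded minors in Section 4, and for graphs with small separators in Section 5. Section 6 contains the examples that match Section 5, and Section 7 summarizes the results.

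## 2. Envelope parameters and eigenvalues.

### 2.1. Orderings.

Let $G=(V,E)$ be the adjacency graph of a symmetric matrix of order $n$. We assume that it has at least one edge. Its maximum degree is $\Delta$, and its Laplacian $Q$ satisfies $f^TQf=\sum_{uv\in E}(f(u)-f(v))^2$.

In an ordering $\alpha:V\to\{1,\dots,n\}$, the *row-width* $r(v)$ is the largest value of $\alpha(v)-\alpha(u)$ as $u$ ranges over $v$ and its neighbors. As in [8], put
$$
\mathrm{Esize}=\sum_v r(v),\qquad \mathrm{Wbound}=\sum_v r(v)^2,\qquad \sigma_2^2=\sum_{uv\in E}(\alpha(u)-\alpha(v))^2 .
$$
The subscript "min" denotes the minimum over all orderings. An envelope Cholesky factorization takes $O(n+\mathrm{Wbound})$ operations, and $\mathrm{Esize}\le(n\,\mathrm{Wbound})^{1/2}$. By [8, Theorems 2.1 and 5.2], every ordering satisfies
$$
\mathrm{Wbound}\le\sigma_2^2\le\Delta\,\mathrm{Wbound},\qquad \sigma_2^2\ge\lambda_2\,n(n^2-1)/12. \tag{2.1}
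$$

### 2.2. Radius vectors.

A nonnegative vector $\rho$ is a *radius vector* for $f:V\to\mathbb R$ if
$$
|f(u)-f(v)|\le\rho(u)+\rho(v)\qquad\text{for all }uv\in E.
$$
Let $\mathcal E(f)$ be the least value of $\|\rho\|^2=\sum_v\rho(v)^2$ over such vectors. Energies of this kind appear in [3, 15]. We have
$$
\mathcal E(f)\le f^TQf\le2\Delta\,\mathcal E(f). \tag{2.2}
$$
For the first inequality, take $\rho(v)$ to be half the largest change in $f$ along an edge at $v$. The second follows by squaring the defining inequality.

For $S\subseteq V$, let $\mathrm{Var}_S(f)$ be the variance of $f$ at a uniformly random vertex of $S$. Define
$$
\kappa=\kappa(G)=\max_{|S|\ge2}\ \min_{f:\ \mathrm{Var}_S(f)>0}\ \frac{\mathcal E(f)}{\mathrm{Var}_S(f)}. \tag{2.3}
$$
The minimum exists because $f$ may be truncated to the range of its values on $S$. Taking $S$ to be the ends of an edge shows that $\kappa\ge2$. Taking $S=V$ gives
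$$
n\lambda_2\le2\Delta\kappa. \tag{2.4}
$$
The indicator of one vertex of $S$ shows that the minimum in (2.3) is at most $2|S|$. Sets of bounded size can therefore be ignored when we estimate $\kappa$.

We write $[x]=\min\{1,\max\{0,x\}\}$. The letters $c$ and $C$ denote positive constants whose values may change from one use to the next.

## 3. From eigenvectors to orderings.

All constants in this section are absolute.

**THEOREM 3.1.** *Every graph satisfies* $\mathrm{Wbound}_{\min}\le C\kappa n^2$.

We construct a random vector that changes little along edges and whose components seldom cluster. Sorting a slightly shifted copy of it gives the ordering.

### 3.1. Balanced vectors.

The variance in (2.3) may come from a few outlying components. We remove this difficulty with the truncation method of Maz'ya [16].

**LEMMA 3.2.** *Let $c_0=1/528$. For every $S$ with $|S|\ge2$ there is a vector $\varphi:V\to[0,1]$ with $\mathcal E(\varphi)\le176\kappa$ that takes each of the values $0$ and $1$ on at least $c_0|S|$ vertices of $S$.*

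*Proof.* Let $T\subseteq S$ have at least two vertices, and let $f$ attain the minimum in (2.3) for $T$, with optimal radius vector $\rho$. Translate $f$ so that $0$ is a median on $T$. After changing its sign if necessary,
$$
M\equiv\sum_{v\in T}\max\{f(v),0\}^2\ge|T|\,\mathrm{Var}_T(f)/2 .
$$
For each integer $j$, put $\varphi_j=[2^{-j}f-1]$ and $A_j=\{v\in T:f(v)\ge2^{j+1}\}$. Then $\varphi_j=1$ on $A_j$, $\varphi_j=0$ on $T\setminus A_{j-1}$, and $|A_{j-1}|\le|T|/2$.

A radius vector for $2^j\varphi_j$ is given at $v$ by the length of the intersection of the intervals $(f(v)-\rho(v),f(v)+\rho(v))$ and $(2^j,2^{j+1})$. These lengths sum over $j$ to at most $2\rho(v)$. Hence
$$
\sum_j4^j\mathcal E(\varphi_j)\le4\mathcal E(f)\le8\kappa M/|T|.
$$
Also $\sum_j4^j|A_j|\ge M/16$ and $\sum_j4^j|A_{j-1}|=4\sum_j4^j|A_j|$. It follows that some $j$ with $A_j\neq\emptyset$ satisfies
$$
|T|\,\mathcal E(\varphi_j)/\kappa+|A_{j-1}|\le132\,|A_j|. \tag{3.1}
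$$

Start with $T=S$. Select such a $\varphi_j$, delete $A_{j-1}$ from $T$, and repeat until $|T|\le3|S|/4$. Let $\varphi$ be the pointwise maximum of the selected vectors. It vanishes on the final set $T$, which has at least $3|S|/8$ vertices. By (3.1) it equals $1$ on at least $|S|/528$ vertices of $S$.

The pointwise maximum of radius vectors for the selected vectors is a radius vector for $\varphi$. The selected sets $A_j$ are disjoint, so (3.1) gives $\mathcal E(\varphi)\le132\kappa\cdot4/3$. □

### 3.2. A random vector.

Fix $\varepsilon$, the reciprocal of an integer, so small that
$$
\theta\equiv(1-c_0)^{1/4}+\varepsilon^{3/4}<1 .
$$
We define a random vector $F_S$ on all of $V$ by recursion on $S$. If $|S|\le1$, put $F_S=0$.

Otherwise take $\varphi$ from Lemma 3.2. Choose an open interval $(\tau,\tau+\varepsilon)\subseteq(0,1)$ that contains $\varphi(v)$ for at most $\varepsilon|S|$ vertices $v\in S$. Put
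$$
\xi=10(\varphi-\tau)/\varepsilon,\qquad h_j=[\xi-j+1]\quad(j=1,\dots,10).
$$
Thus $h_j$ rises from $0$ to $1$ as $\xi$ goes from $j-1$ to $j$. The three *children* of $S$ are
$$
S_0=\{v\in S:\xi(v)\le4\},\quad S_1=\{v\in S:\xi(v)\ge6\},\quad S_2=\{v\in S:0<\xi(v)<10\}.
$$
The sets $S_0$ and $S_1$ are disjoint, and each has at most $(1-c_0)|S|$ vertices. The set $S_2$ has at most $\varepsilon|S|$ vertices. Define
$$
F_S=|S|^{3/4}\sum_{j=1}^{10}g_jh_j+(1-h_5)F_{S_0}+h_6F_{S_1}+F_{S_2}. \tag{3.2}
$$
The coefficients $g_j$ are uniform on $(0,1)$, and all coefficients at all nodes of the recursion are independent. Nothing else is random. Put $F=F_V$.

**LEMMA 3.3.** *There is a nonrandom vector $\rho$ with $\|\rho\|^2\le C\kappa n^{3/2}$ that is a radius vector for every outcome of $F$.*

*Proof.* The multipliers $1-h_5$ and $h_6$ have disjoint supports. Induction in (3.2) therefore gives $|F_S|\le C_1|S|^{3/4}$ everywhere, with $C_1=10/(1-\theta)$.

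Consider the change in $(1-h_5)F_{S_0}+h_6F_{S_1}$ along an edge $uv$. If $\xi\le5$ at both ends, it is at most
$$
|F_{S_0}(u)-F_{S_0}(v)|+C_1|S|^{3/4}|\xi(u)-\xi(v)|.
$$
If $\xi\ge5$ at both ends, the same bound holds with $S_1$. If the ends lie on opposite sides of $5$, the last term alone is a bound, since both multipliers are at most $|\xi-5|$.

Let $\rho_\varphi$ be an optimal radius vector for $\varphi$. The three cases show that
$$
\rho_S=C|S|^{3/4}\rho_\varphi+\max\{\rho_{S_0},\rho_{S_1}\}+\rho_{S_2}
$$
defines a radius vector for $F_S$, and
$$
\|\rho_S\|\le C\sqrt\kappa\,|S|^{3/4}+\big(\|\rho_{S_0}\|^2+\|\rho_{S_1}\|^2\big)^{1/2}+\|\rho_{S_2}\|.
$$
Since $(|S_0|^{3/2}+|S_1|^{3/2})^{1/2}+|S_2|^{3/4}\le\theta|S|^{3/4}$, induction gives $\|\rho_S\|\le C\sqrt\kappa\,|S|^{3/4}/(1-\theta)$. □

**LEMMA 3.4.** *Fix a vertex $u$, and for each $w\ne u$ fix an interval $I_w$ of length $x$. Let $N$ be the number of $w$ with $F(w)-F(u)\in I_w$. Then $\mathbb EN^2\le1+Cx^2n^{1/2}$.*

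*Proof.* We follow one branch of the recursion, starting at $V$. From a node $S$ containing $u$, move to $S_0$ if $\xi(u)\le2$, to $S_1$ if $\xi(u)\ge8$, and to $S_2$ otherwise. The branch ends at $\{u\}$.

For $w\neq u$, let $S$ be the last node on the branch that contains $w$, and put $D_u(w)=|S|^{3/4}$. The sizes along the branch decrease geometrically, so
$$
\sum_{w\neq u}1/D_u(w)\le\sum_{S\text{ on the branch}}|S|^{1/4}\le B\equiv Cn^{1/4}. \tag{3.3}
$$

At that last node, at least two of the functions $h_j$ take the value $0$ at one of $u,w$ and the value $1$ at the other. If the branch moves to $S_0$, these are $h_3,h_4$. If it moves to $S_1$, they are $h_7,h_8$. If it moves to $S_2$, they are $h_1,h_2$ or $h_9,h_{10}$.

Now $F$ is linear in the random coefficients, and all multipliers inherited from the ancestors of a node equal $1$ on that node. Hence one coefficient enters $F(w)-F(u)$ with factor $\pm D_u(w)$. Conditioning on the others, we find that $w$ is counted in $N$ with probability at most $x/D_u(w)$.

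Next let $w'\notin\{u,w\}$ stay on the branch at least as long as $w$. Then $u,w,w'$ all belong to the node $S$ above. At most one $h_j$ lies strictly between $0$ and $1$ at $w'$. So one of our two functions takes the same value at $w'$ as at some $z\in\{u,w\}$. Its coefficient $g$ enters $F(w)-F(u)$ with factor $\pm D_u(w)$, and does not enter $F(w')-F(z)$.

The branch of $z$ supplies a coefficient $g'$ that enters $F(w')-F(z)$ with factor $\pm D_z(w')$. Necessarily $g'$ is a different coefficient from $g$. With all others fixed, the affine map
$$
(g,g')\mapsto\big(F(w)-F(u),\,F(w')-F(u)\big)
$$
has determinant $\pm D_u(w)D_z(w')$. The probability that both $w$ and $w'$ are counted is thus at most
$$
\frac{x^2}{D_u(w)}\left(\frac1{D_u(w')}+\frac1{D_w(w')}\right).
$$
Summing with (3.3) gives $\mathbb EN^2\le xB+4x^2B^2\le1+5x^2B^2$. □

*Proof of Theorem 3.1.* Number the vertices in increasing order of $t(v)=F(v)+\rho(v)$. If $v$ is adjacent to $u$, then $t(v)\ge F(u)-\rho(u)=t(u)-2\rho(u)$. Hence $r(u)$ is at most the number of $w\ne u$ with
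$$
t(u)-2\rho(u)\le t(w)\le t(u).
$$
Because $\rho$ is not random, Lemma 3.4 applies with $x=2\rho(u)$. By Lemma 3.3,
$$
\mathbb E\,\mathrm{Wbound}\le n+Cn^{1/2}\|\rho\|^2\le C\kappa n^2 .\qquad\square
$$

### 3.3. A spectral algorithm.

Components can be ordered separately, so let $G$ be connected. Let $Q_T$ be the Schur complement obtained from $Q$ by eliminating the vertices outside $T$. The minimum of $f^TQf/\mathrm{Var}_T(f)$ is $|T|\lambda_2(Q_T)$. It is attained by a second eigenvector of $Q_T$, extended harmonically to $V$. Put
$$
\kappa_Q=\max_{|T|\ge2}|T|\,\lambda_2(Q_T).
$$
By (2.2), $\kappa\le\kappa_Q\le2\Delta\kappa$.

**COROLLARY 3.5.** *For a connected graph, a randomized algorithm using polynomially many eigenvector computations and arithmetic operations finds an ordering with $\mathbb E\,\mathrm{Wbound}\le C\kappa_Qn^2$. In particular,*
$$
\tfrac1{12}(n^2-1)\,n\lambda_2(Q)\ \le\ \sigma^2_{2,\min}\ \le\ C\Delta\,n^2\max_{|T|\ge2}|T|\,\lambda_2(Q_T).
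$$

*Proof.* Use these eigenvectors in Lemma 3.2, with the radius vectors described after (2.2). In (3.1) replace $\kappa$ by $|T|\lambda_2(Q_T)$. All later radius vectors are then given explicitly by the proofs, and the estimates hold with $\kappa_Q$.

The squared sizes of the children of $S$ sum to at most $\theta|S|^2$. The recursion therefore has $O(n^2)$ nodes, and each uses at most $n$ eigenvectors. The displayed inequalities follow from (2.1). □

## 4. Meshes, planar graphs, and excluded minors.

Let $B_v$, $v\in V$, be closed balls of positive radius in $\mathbb R^d$, with no point interior to more than $b$ of them. Let $aB_v$ denote $B_v$ dilated about its center by a factor $a\ge1$. We call $G$ an *overlap graph* with parameters $d,a,b$ if, for every edge $uv$, the ball $aB_u$ meets $B_v$ and $aB_v$ meets $B_u$.

Well-shaped finite element meshes are overlap graphs [17]. By Koebe's theorem, every planar graph is the contact graph of disks with disjoint interiors, and so is an overlap graph with $d=2$ and $a=b=1$.

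**THEOREM 4.1.** *An overlap graph with $d\ge2$ has $\kappa\le Cn^{1-2/d}$, and hence $\mathrm{Wbound}_{\min}\le Cn^{3-2/d}$, where $C$ depends only on $d,a,b$. In particular, every planar graph satisfies*
$$
\mathrm{Wbound}_{\min}=O(n^2),\qquad\sigma^2_{2,\min}=O(\Delta n^2).
$$

*Proof.* Let $B_v$ have center $p_v$ and radius $R_v$. We may assume that $|S|>2\cdot9^db$. Following Har-Peled [11], take a smallest closed ball $B(x,s)$ that contains the centers of at least $|S|/(2\cdot9^d)$ vertices of $S$. Then $s>0$. The ball $B(x,2s)$ is covered by $9^d$ balls of radius $s/2$, so it contains the centers of at most half of $S$. Thus
$$
f(v)=\big[\,|p_v-x|/s-1\,\big]
$$
has $\mathrm{Var}_S(f)\ge c$.

Put $\rho(v)=\min\{1,(1+a)R_v/s\}$ if $B_v$ meets $B(x,(2+a)s)$, and $\rho(v)=0$ otherwise. To check that this is a radius vector, consider an edge $uv$ with $R_u\le R_v$ and $f(u)\ne f(v)$. One of the two centers lies in $B(x,2s)$. If it is $p_u$ and $R_u\ge s$, then $\rho(u)=1$, which suffices. In every other case $B_v$ meets $B(x,(2+a)s)$. Then $\rho(v)$ suffices, because $|p_u-p_v|\le(1+a)R_v$.

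Each ball with $\rho(v)>0$ contains a ball of radius $\min\{R_v,s\}$ lying inside $B(x,(4+a)s)$. Comparing volumes gives $\sum_v\rho(v)^d\le C$. By Hölder's inequality, $\|\rho\|^2\le Cn^{1-2/d}$. Now apply Theorem 3.1 and (2.1). □

For excluded minors we use the estimate from which Biswal, Lee, and Rao [3] derive their eigenvalue bound. For each $h\ge3$ there is a constant $C_h$ with the following property. Every sufficiently large connected $K_h$-minor-free graph has vertex lengths $\rho$ with $\|\rho\|^2\le C_h$, and a function $f$ with $\mathrm{Var}_V(f)=1$ that is 1-Lipschitz for the resulting path metric. The length of a path here is the sum of $\rho$ over its vertices, so $\rho$ is a radius vector for $f$.

**THEOREM 4.2.** *A graph with no $K_h$ minor has $\kappa\le C$ and $\mathrm{Wbound}_{\min}\le Cn^2$, where $C$ depends only on $h$.*

*Proof.* If $S$ meets two components, the minimum in (2.3) is zero. We may therefore assume that $G$ is connected, and also that $|S|\ge12C_h$.

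Attach $M$ new leaves to each vertex of $S$. This creates no $K_h$ minor. Take $f$ and $\rho$ as above for the enlarged graph, and translate $f$ to have mean zero on $S$. A leaf $w$ attached to $v$ satisfies
$$
f(w)^2\le3\big(f(v)^2+\rho(v)^2+\rho(w)^2\big).
$$
On the original vertices, $|f|\le2n\sqrt{C_h}$. Averaging $f^2$ over the enlarged graph gives
$$
1\le3\,\mathrm{Var}_S(f)+3C_h/|S|+o(1)\qquad(M\to\infty).
$$
For large $M$, the restriction of $f$ to $G$ has $\mathrm{Var}_S(f)\ge1/6$ and $\mathcal E(f)\le C_h$. □

The $d$-dimensional grid has $\lambda_2=\Theta(n^{-2/d})$. By (2.1), the dependence on $n$ in both theorems is optimal for classes containing the corresponding grids. More generally, (2.1), Corollary 3.5, and Theorem 4.1 give the following explanation of the experiments in [8].

**COROLLARY 4.3.** *On overlap graphs with fixed $d\ge2$, $a$, $b$, and $\Delta$, the algorithm of Section 3.3 has expected envelope size $O(n^{2-1/d})$, and expected work bound and 2-sum $O(n^{3-2/d})$. If also $\lambda_2=\Omega(n^{-2/d})$, then its expected 2-sum, the minimum 2-sum, and the eigenvalue bound in (2.1) agree to within constant factors.* □

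## 5. Upper bounds from separators.

Fix $0<\gamma<1$ and $\beta>0$. We say that $G$ has *$n^\gamma$-separators* if every subgraph with $m$ vertices has a set of at most $\beta m^\gamma$ vertices whose removal leaves no component larger than $2m/3$. Another balance ratio would change only $\beta$. Constants in this section may depend on $\Delta$, and in Theorem 5.3 also on $\beta$ and $\gamma$.

Given nonnegative vertex weights, a *halving set* is a set of vertices whose removal leaves no component with more than half of the total weight. If $G$ has $n^\gamma$-separators, every weighted subgraph with $m$ vertices has a halving set of size at most
$$
\beta m^\gamma/\big(1-(2/3)^\gamma\big). \tag{5.1}
$$
To obtain it, repeatedly separate the one component that is too heavy.

We show that a large eigenvalue forces a small subgraph with no small halving set. In the next two lemmas, $G$ is connected and has at most $n$ vertices, where $n\ge16$. We are given a probability vector $\pi$ with $0<\pi(v)\le1/2$, and a number $K>0$, such that
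$$
f^TQf\ge K\,\mathrm{Var}_\pi(f)\qquad\text{for all }f. \tag{5.2}
$$
Taking $f$ to be the indicator of $v$ gives $\pi(v)\le2\Delta/K$.

### 5.1. A random path.

**LEMMA 5.1.** *There is a random path in $G$ whose ends $X$ and $Y$ both have distribution $\pi$, such that*
$$
\Pr(X\in A,\ Y\notin A)\ge\tfrac12\pi(A)\big(1-\pi(A)\big)\qquad\text{for all }A\subseteq V. \tag{5.3}
$$
*The probability $p(v)$ that it contains $v$ satisfies*
$$
p(v)\le C/K,\qquad\sum_vp(v)^2\le C(\log n)/K. \tag{5.4}
$$

*Proof.* Choose an integer $t$ so large that
$$
P=I-(Kt)^{-1}\mathrm{Diag}(\pi)^{-1}Q
$$
has nonnegative entries and eigenvalues. It is the transition matrix of a reversible chain with stationary distribution $\pi$. Let $X_0,\dots,X_t$ be a stationary run, and put $X=X_0$, $Y=X_t$.

By (5.2), the second largest eigenvalue of $P^t$ is at most $(1-1/t)^t<1/2$. This proves (5.3). The run crosses each edge in each direction $1/K$ times in expectation.

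The run itself is too long for our purpose, so we replace it by its mean current. Orient the edges. Let $J_{xy}(e)$ be the expected net number of crossings of $e$, given $X=x$ and $Y=y$. For $x\ne y$ this is a unit flow from $x$ to $y$. Decompose it into paths and cycles that follow its direction, discard the cycles, and choose a path with probability equal to its weight. For $x=y$ take the one-vertex path.

The resulting random path uses $e$ with probability at most
$$
q(e)\equiv\mathbb E|J_{XY}(e)|\le2/K.
$$
Since $p(v)\le\pi(v)+\sum_{e\ni v}q(e)$, it remains to show that $\sum_eq(e)^2\le C(\log n)/K$.

Put $z=Kq/2$, so that $0\le z\le1$. For each possible pair $(x,y)$ define $b_{xy}(e)=z(e)\,\mathrm{sign}\,J_{xy}(e)$. Regard it as a function of a step of the chain, changing sign when the step is reversed and vanishing when the chain stays put. For any one such function $b$, let
$$
W_b=\sum_{i=0}^{t-1}b(X_i,X_{i+1}),\qquad\Lambda_b^\pm(v)=\log\sum_wP(v,w)e^{\pm b(v,w)},
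$$
and put
$$
M_b^+=W_b-\sum_{i=0}^{t-1}\Lambda_b^+(X_i),\qquad M_b^-=W_b-\sum_{i=1}^{t}\Lambda_b^-(X_i).
$$
The Markov property gives $\mathbb Ee^{M_b^+}=1$. Applied to the reversed run and to $-b$, it gives $\mathbb Ee^{M_b^-}=1$. There are at most $n^2$ functions $b$, so Jensen's inequality yields
$$
\mathbb E\max_bM_b^\pm\le2\log n .
$$

We have $|\Lambda_b^\pm|\le1$. The inequalities $\log x\le x-1$ and $e^s+e^{-s}-2\le1.1s^2$, the latter for $|s|\le1$, give
$$
\Lambda_b^+(v)+\Lambda_b^-(v)\le1.1\sum_{w:\,vw\in E}P(v,w)z(vw)^2 .
$$
The right-hand side does not depend on $b$. We may therefore add $M_b^+$ and $M_b^-$ at the random choice $b=b_{XY}$ and take expectations:
$$
2\,\mathbb EW_{b_{XY}}\le4\log n+2+(2.2/K)\|z\|^2 .
$$
On the other hand, conditioning on $(X,Y)$ gives
$$
\mathbb EW_{b_{XY}}=\sum_ez(e)q(e)=(2/K)\|z\|^2.
$$
Hence $\|z\|^2\le CK\log n$, which is the required bound on $q$. □

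### 5.2. A small subgraph that is hard to separate.

**LEMMA 5.2.** *Put $\ell=(n\log n/K)^{1/2}$. There are a number $k\ge K$ and a vertex-weighted subgraph $H$ with at most*
$$
Ck\ell\,\log\big(4k(\log n)/K\big)
$$
*vertices, such that every halving set of $H$ has at least $ck$ vertices.*

*Proof.* By (5.4), the random path has $\sum_vp(v)\le C\ell$ vertices in expectation. Put $\delta=1/1000$. Choose $L\le C\ell$ so that the path has more than $L$ vertices with probability at most $\delta^2$.

We first group most of the endpoints into clusters of radius $O(L)$. Let $m(x)$ be the $\pi$-measure of the ball of radius $2L$ about $x$ in $G$. Let $m_*$ be the largest number for which $A_0=\{x:m(x)\ge m_*\}$ has measure at least $\delta$. Then $\{x:m(x)>m_*\}$ has measure less than $\delta$. Put
$$
k=\max\{K,1/m_*\}.
$$
Choose a maximal family of disjoint balls of radius $2L$ centered in $A_0$. It has at most $k$ centers, and every vertex of $A_0$ is within distance $4L$ of one of them.

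Let $A_{j+1}$ be the $L$-neighborhood of $A_j$. As long as $\pi(A_j)\le1-\delta$, inequality (5.3) gives
$$
\pi(A_{j+1})-\pi(A_j)\ge\delta(1-\delta)/2-\delta^2\ge\delta/4 .
$$
Thus the set $U$ of vertices within distance $CL$ of the centers has measure at least $1-\delta$.

Define $w(v)=\pi(v)$ if $v\in U$ and $m(v)\le m_*$, and $w(v)=0$ otherwise. The total weight is at least $1-2\delta$, and
$$
w(v)\le\min\{m_*,2\Delta/K\}\le C/k.
$$
Take a breadth-first forest on $U$ rooted at the centers. Repeatedly detach a minimal rooted subtree, consisting of a vertex and all its remaining descendants, of weight at least $1/k$. These subtrees and the remainders of the original trees are the *clusters*. There are at most $2k$ of them. Each has weight at most $C/k$, because the degree is bounded, and each has depth at most $CL$ below its own root.

Call the random path *good* if it has at most $L$ vertices and both ends have positive weight. It fails to be good with probability at most $5\delta$. The possible starting points of good paths through $v$ all lie within distance $2L$ of any one of them, so their total measure is at most $m_*$. Consequently
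$$
p'(v)\equiv\Pr(\text{the path is good and contains }v)\le\min\{p(v),m_*\}\le C/k. \tag{5.5}
$$

A *split* consists of two disjoint families of clusters, each of weight at least $1/5$, that together omit clusters of total weight at most $\delta$. By (5.3), the random path is good and joins the two families of a given split with probability at least $2/25-6\delta>1/20$.

Now draw $s=\lceil Rk\rceil$ independent paths and retain the good ones, where
$$
R=C_0\log\big(4k(\log n)/K\big)
$$
and $C_0$ is a large constant. There are at most $3^{2k}$ splits. By the Chernoff bound, with probability at least $1-3^{2k}e^{-s/160}>3/4$, every split is joined by at least $s/40$ retained paths.

Let $N_v$ count the retained paths through $v$. It is binomial with mean $\mu_v=sp'(v)\le CR$. Choose an integer $D$ with $R\le D\le CR$ and $D-2\ge8\max_v\mu_v$. Since $\Pr(N_v=j)\le\mu_v^j/j!$,
$$
\mathbb E\big(N_v\mathbf 1_{N_v\ge D}\big)\le\mu_v^2\sum_{j\ge D-2}\frac{\mu_v^j}{j!}\le2^{3-D}\mu_v^2 .
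$$
By (5.4), the sum of these bounds is at most $Cs\,2^{-R}Rk(\log n)/K$. This is at most $s/1000$ when $C_0$ is large. Hence we can fix a sample in which every split is joined by at least $s/40$ paths, and
$$
\sum_vN_v\mathbf 1_{N_v\ge D}\le s/80. \tag{5.6}
$$

Let $H$ consist of the retained paths, all cluster roots, and the tree paths from the ends of retained paths to the roots of their clusters. It has at most $CsL$ vertices, as required. Give each root the weight of its cluster, and give all other vertices weight zero.

Let $Z$ be a halving set of $H$. If the clusters meeting $Z$ have total weight above $\delta$, then $|Z|\ge ck$. Otherwise, group the remaining clusters according to the component of $H-Z$ that contains their roots. Each group weighs at most $1/2$, and together they weigh at least $1-3\delta$. The groups can therefore be arranged into the two families of a split.

Every retained path joining these families meets $Z$, since otherwise it would connect their roots in $H-Z$. By (5.6), $s/40\le D|Z|+s/80$. Again $|Z|\ge ck$. □

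### 5.3. The resulting bounds.

**THEOREM 5.3.** *Let $G$ have $n\ge16$ vertices, maximum degree $\Delta$, and $n^\gamma$-separators with constant $\beta$, where $0<\gamma<1$. Put*
$$
\Phi(n)=\big(n\log n\,(\log\log n)^2\big)^{\gamma/(2-\gamma)}.
$$
*Then $\kappa$ and $n\lambda_2$ are at most $C\Phi(n)$, and $\mathrm{Wbound}_{\min}$ and $\sigma^2_{2,\min}$ are at most $Cn^2\Phi(n)$, where $C$ depends only on $\Delta,\beta,\gamma$. The algorithm of Section 3.3 attains the last two bounds in expectation.*

*Proof.* By (2.1), (2.4), and Section 3, it suffices to bound $\kappa$. Let $S$ attain the maximum in (2.3). It lies in one component of $G$, to which we restrict. By (2.2), $f^TQf\ge\kappa\,\mathrm{Var}_S(f)$ for all $f$.

Let $\pi$ be a mixture of the uniform distribution on $S$, with weight $1-\eta$, and the uniform distribution on the component, with weight $\eta=1/(n\kappa)$. Any two vertices of the component satisfy $(f(u)-f(v))^2\le nf^TQf$. Hence
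$$
\mathrm{Var}_\pi(f)\le\mathrm{Var}_S(f)+\eta nf^TQf\le(2/\kappa)f^TQf .
$$
Thus (5.2) holds with $K=\kappa/2$.

Apply Lemma 5.2, and write $k=uK$ with $u\ge1$. By (5.1),
$$
uK\le C\big(uK\ell\log(4u\log n)\big)^\gamma\le C\,(u\log4u)^\gamma\,(K\ell\log\log n)^\gamma .
$$
Since $\gamma<1$, we have $(u\log4u)^\gamma\le Cu$. Also $K\ell=(Kn\log n)^{1/2}$. Therefore
$$
K\le C\big(Kn\log n\,(\log\log n)^2\big)^{\gamma/2},
$$
and solving for $K$ gives the result. □

## 6. Graphs that nearly attain the bound.

We now show that both the exponent and the factor involving $\log n$ in Theorem 5.3 are necessary. The construction replaces each edge of a base graph by many long parallel paths. Their length keeps separators small relative to the size of any subgraph, while their number keeps the effective resistance bounded.

**THEOREM 6.1.** *For every $0<\gamma<1$ there are constants $\beta,c>0$ and arbitrarily large graphs, of maximum degree $8$ and with $n^\gamma$-separators with constant $\beta$, for which*
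$$
n\lambda_2\ge c\,(n\log n)^{\gamma/(2-\gamma)} .
$$
*Every ordering of these graphs has work bound and 2-sum $\Omega\big(n^2(n\log n)^{\gamma/(2-\gamma)}\big)$.*

*Proof.* Let $k$ be large and even. Take a cubic expander on $\{1,\dots,k\}$ whose second Laplacian eigenvalue is at least an absolute constant. The base graph $H$ is the replacement product [20] of the $k$-cube with this expander. Its $N=k2^k$ vertices are the pairs $(x,i)$ with $x\in\{0,1\}^k$. For each $x$, the vertices $(x,i)$ carry a copy of the expander. A *cube edge* joins $(x,i)$ to $(x',i)$ when $x$ and $x'$ differ exactly in coordinate $i$. Thus $H$ is 4-regular.

Let $\ell$ be a power of two within a factor of two of $2^{k/\gamma}/N$. A *link* consists of two complete binary trees with $\ell$ leaves each, with corresponding leaves joined by paths of length $\ell$. Form $G$ by replacing every edge of $H$ by a link whose two roots are the ends of that edge. Then $G$ has maximum degree $8$ and $n=\Theta(N\ell^2)$. Since $\log n=\Theta(k)$,
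$$
n\log n=\Theta\big((N\ell)^2/2^k\big)=\Theta\big(2^{k(2-\gamma)/\gamma}\big). \tag{6.1}
$$

We first estimate the eigenvalue. For a vector $f$ on $H$, write $e_H$ for its Laplacian quadratic form, $\bar f(x)$ for its mean on the expander at $x$, and $\bar f$ for its overall mean. Expansion gives
$$
\sum_{x,i}\big(f(x,i)-\bar f(x)\big)^2\le Ce_H .
$$
Each vertex lies on one cube edge. So the sum of $(\bar f(x)-\bar f(x'))^2$ over the edges of the cube is also at most $Ce_H$. The cube has second eigenvalue $2$, and therefore
$$
\sum_{x,i}\big(f(x,i)-\bar f\big)^2\le Ce_H+k\sum_x\big(\bar f(x)-\bar f\big)^2\le Cke_H. \tag{6.2}
$$

Now let $f$ be a vector on $G$, and let $e$ be its quadratic form on one link. The effective resistance between the roots is less than $3$, so the values at the roots differ by at most $(3e)^{1/2}$. Summing over the links gives $e_H\le3f^TQf$.

At depth $j$ of either tree, the root mean square of the changes in $f$ along the $2^j$ incoming edges is at most $(e/2^j)^{1/2}$. By Minkowski's inequality, the mean squared deviation from the root value is at most $Ce$ on every level. On each joining path, the squared deviations from one end sum to at most $\ell^2$ times the quadratic form on that path.

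Assign each tree to its own root, and the joining paths to the first root. The squared deviations from the assigned roots then sum to at most $C\ell^2e$ over the link. Together with (6.2), this gives
$$
\sum_{v\in V(G)}\big(f(v)-\bar f\big)^2\le Ck\ell^2\,f^TQf .
$$
Thus $n\lambda_2\ge cN/k=c2^k$. By (6.1), this is the stated bound.

It remains to verify the separator property. Put $M_0=Nk^{-1/(1-\gamma)}$, and consider a subgraph of $H$ with $M\ge M_0$ vertices. If $(x,i)$ is a uniformly random vertex of it, then $x$ has entropy at least
$$
\log_2(M/k)\ge k-(\log_2k)/(1-\gamma)
$$
bits. By subadditivity of entropy, when $k$ is large at least $k/2$ coordinates of $x$ take each value with probability at least $1/3$. The subgraph has at most $M/2$ cube edges, so one of these coordinates carries at most $M/k$ of them. Removing one end of each leaves no component larger than $2M/3$.

Repeat this until the pieces have fewer than $M_0$ vertices. It follows that every $M$-vertex subgraph of $H$ has treewidth at most
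$$
3M/k+\min\{M,M_0\}\le4\cdot2^k(M/N)^\gamma\le C(M\ell)^\gamma. \tag{6.3}
$$
Here we used $M\le N$ and $\min\{M,M_0\}\le M^\gamma M_0^{1-\gamma}$.

Finally, let $G'$ be a subgraph of $G$ with $m$ vertices. Let $H'$ consist of the edges of $H$ whose links contain a root-to-root path of $G'$. Each such path has at least $\ell$ interior vertices, so $H'$ has at most $2m/\ell$ vertices.

A link is series-parallel, even after an edge is added between its roots. Thus $G'$ is a subgraph of a graph obtained from $H'$ and some isolated vertices by gluing on graphs of treewidth at most two, each along an edge or a single vertex. Its treewidth is at most the larger of $2$ and the treewidth of $H'$. By (6.3), this is $O(m^\gamma)$.

A graph of treewidth $t$ has a set of at most $t+1$ vertices whose removal leaves no component with more than half of its vertices. This proves the separator property. The assertion about orderings follows from (2.1). □

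## 7. Conclusions.

Table 7.1 compares our estimates with those that follow from [8]. For bounded degree, the same entries apply to the minimum 2-sum.

| class | upper bound from [8] | upper bound here | worst-case lower bound |
|---|---|---|---|
| planar, or $K_h$-minor-free for fixed $h\ge5$ | $O(n^{5/2})$ | $O(n^2)$ | $\Omega(n^2)$ |
| overlap graphs with fixed parameters, $d\ge2$ | $O(n^{3-1/d})$ | $O(n^{3-2/d})$ | $\Omega(n^{3-2/d})$ |
| $n^\gamma$-separators, bounded degree | $O(n^{2+\gamma})$ | $O(n^2\Phi(n))$ | $\Omega\big(n^2(n\log n)^{\gamma/(2-\gamma)}\big)$ |

TABLE 7.1. *Bounds on $\mathrm{Wbound}_{\min}$. The bounds from [8] assume bounded degree. Ours do so only in the last row, where the lower bound uses degree $8$.*

The first two rows show that the eigenvalue bound has the correct worst-case order on the graphs for which the spectral method was designed. The last row shows that this needs more than a separator theorem. With $n^{1/2}$-separators alone, $\lambda_2$ can be as large as $n^{-2/3}(\log n)^{1/3}$, against $O(1/n)$ for planar graphs of bounded degree.

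These results concern row-widths and the 2-sum. The sum of the squared column-widths is easier to bound, since separators give an ordering with all column-widths $O(n^\gamma)$. On the graphs of Theorem 6.1 its minimum is therefore $O(n^{1+2\gamma})$, which is smaller than the minimum 2-sum by a power of $n$.

Theorems 5.3 and 6.1 differ by a factor $(\log\log n)^{2\gamma/(2-\gamma)}$, which we have not been able to remove. It enters only through the sampling in Lemma 5.2. We have also made no attempt to minimize the number of eigenvectors used in Section 3.3, and a practical version of that algorithm remains to be developed.
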